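\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Quad}{\mathcal{Q}}
\newcommand{\yes}{\textsf{yes}}
\newcommand{\no}{\textsf{no}}
\newcommand{\retry}{\textsf{retry}}
\newenvironment{protocol}[1]
  {\par\bigskip\noindent\textsc{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}
  {\par\bigskip}
\newcommand{\ind}{\hspace*{6mm}}

\title{Defensive forecasting for nearly optimal learning\\
with second-guessing experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defensive forecasting is carried over from on-line prediction to learning from a sample. Each of $K$ second-guessing experts sees the learner's entire final prediction rule and replies with a rule of its own, in an arbitrary way. For every perfectly mixable game with finitely many outcomes, $N$ independent observations suffice to find a rule whose risk no expert can reduce by more than $(\ln K)/N$, up to logarithmic factors. This rate cannot be improved even for experts who ignore the learner. The factors involve the number of outcomes, and some dependence on that number is shown to be unavoidable.
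\end{abstract}

\section{Introduction}\label{sec:introduction}

Several methods are known for learning, from $N$ independent observations, a prediction rule almost as good as the best of $K$ given rules. They include averaging the rules produced by an on-line algorithm (see, e.g., \cite{audibert,hoeven}) and $Q$-aggregation \cite{lecue}. For the quadratic loss function the optimal excess risk has order $(\ln K)/N$ \cite{tsybakov,audibert}. In all these results the $K$ competitors are fixed in advance.

On-line, one can do more. Vovk \cite{vovk2007} showed that defensive forecasting attains the optimal regret of the Aggregating Algorithm \cite{vovk1990} even against \emph{second-guessing} experts, whose advice is a continuous function of the learner's prediction. Chernov et al.\ \cite{chernov2010} extended this from two outcomes to finitely many. Thus an on-line learner loses nothing by letting his competitors move after him.

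This paper asks whether the same is true of a learner who must commit to a single rule. A second-guessing expert is now an arbitrary map $\Phi$ from prediction rules to prediction rules. It might recalibrate the learner's rule, smooth it, distil it into a smaller model, or use it as the starting point of another training procedure. We look for guarantees of the form
\begin{equation}\label{eq:type}
  R(f)\le\min_{k=1,\ldots,K}R\bigl(\Phi_k(f)\bigr)+\epsilon ,
\end{equation}
where $f$ is the rule learned from the sample and $R$ is the risk, i.e., the expected loss on a new observation. Constant maps $\Phi_k$ give the usual aggregation problem.

The usual conversions of on-line bounds do not give (\ref{eq:type}). An on-line bound compares the successive rules $f_n$ with $\Phi_k(f_n)$ on average over $n$. It says nothing about the expert's reply to the average of the $f_n$, and it allows each $f_n$ to be beaten badly by some expert. A direct method is to keep moving towards an expert who improves the current rule. This may take about $1/\epsilon$ steps, and with fresh data at each step it leads to $\epsilon$ of order $N^{-1/2}$. Reusing the data by means of differential privacy \cite{dwork2015,bassily}, as is done in the theory of multicalibration \cite{hebert}, leads to $N^{-2/3}$ even in the favourable case of experts who make uniformly small changes.

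We prove (\ref{eq:type}) with $\epsilon$ equal to $(\ln K)/N$ up to logarithmic factors. Nothing is assumed about the distribution, the space on which the rules are defined, or the experts, who need not even be continuous. The central result, Theorem~\ref{thm:main}, is a batch counterpart of Levin's lemma \cite{levin}, on which defensive forecasting rests. It is proved in \S\S\ref{sec:testing}--\ref{sec:forecasting}. We apply it to the quadratic loss function in \S\ref{sec:quadratic}, to the log loss function in \S\ref{sec:log}, and to all perfectly mixable loss functions in \S\ref{sec:general}. In \S\ref{sec:log} we also find the limit of the phenomenon: if the number of outcomes is unrestricted, no sample size suffices against two second-guessers. An appendix gives the optimal order, $\sqrt{(\ln K)/N}$, for general bounded loss functions.

The closest earlier result that I know is due to Noarov and Roth (\cite{noarov}, Theorem 8.2). From $\tilde O(\alpha^{-2}\ln K)$ observations they learn a deterministic rule $f$ whose residuals have correlation at most $\alpha$ with each of $K$ bounded tests $a_k(x,f(x))$; before their work, the best bounds for deterministic rules were in general of order $\alpha^{-3}$ or worse. Their tests see only the prediction at the current point, which is the ``sample-access'' level of the hierarchy of Dwork et al.\ \cite{dwork2021}, and their method, rounding a randomized rule, relies on this. Up to logarithmic factors, Corollary~\ref{cor:tests} strengthens their theorem in two ways. The tests may depend on the whole rule, and the error shrinks with the $L_2$ norm of the test. The second feature is what makes the difference between $N^{-1/2}$ and $N^{-1}$ in (\ref{eq:type}).

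\section{Testing on a reused sample}\label{sec:testing}

The learner will have to decide, many times over, whether a proposed change of his rule is an improvement. In this section we construct a device for making such decisions. Keeping the sample free of bias is known to be expensive \cite{nissim}. We therefore allow a batch of observations to become biased and learn its bias from a second batch, whose own bias is learned from a third, and so on. The points at which the bias becomes large are withdrawn from use.

Let $D$ be a probability measure on a measurable space $Z$. We write $Dq$ for $\int q\,dD$ and $Dq^2$ for $\int q^2\,dD$, and similarly for other measures. Tester does not know $D$ but can draw independent observations from it. Analyst does not see these observations; he may use randomness independent of Tester's observations and coins.

\begin{protocol}{The testing protocol}
$W:=\emptyset$.\\
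REPEAT until Analyst stops:\\
\ind Analyst announces a measurable $q:Z\to[-1,1]$ vanishing on $W$.\\
\ind Tester announces \yes, \no, or \retry.\\
\ind After \retry, Tester may announce a larger set $W\subseteq Z$.\\
END REPEAT.
\end{protocol}

\noindent
The important part of the next lemma is (b). It bounds the measure of the withdrawn set by the second moments of the accepted queries.

\begin{lemma}\label{lem:tester}
Let $M\ge2$, $T\ge1$, $\alpha\in[1/M,1]$, $\kappa\in(0,1]$, and $J:=\lceil8\log_2M\rceil$. Tester has a randomized strategy with the following properties, for every $D$ and every Analyst who always stops after at most $T$ rounds and at most $M$ answers \yes.
\begin{enumerate}
\item[(a)] With probability at least $1-1/M$, Tester draws at most
\[
  20000\,J^3(\ln T+3J)/(\alpha\sqrt\kappa)
\]
observations, says \retry\ at most $60J^2/\alpha$ times, and in every round
\begin{equation}\label{eq:answers}
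  \yes\ \Longrightarrow\ Dq+Dq^2\ge\alpha,
  \qquad
  \no\ \Longrightarrow\ Dq-Dq^2\le3\alpha .
\end{equation}
\item[(b)] The final set $W$ satisfies
\[
  \E\,D(W)\le\kappa\,\E\sum_{\yes}(Dq^2+\alpha)+\frac1M ,
\]
the sum being over the rounds with answer \yes.
\end{enumerate}
\end{lemma}

Several ingredients of the proof are borrowed. Checking one sample against another with noisy thresholds is the idea of the reusable holdout \cite{dwork2015}. Charging an observation only for the positive answers that it affects appears in \cite{kaplan,cohen}. Average leave-one-out divergence was used as a measure of stability in \cite{feldman}. The potential $\Psi_j$ below is the least-squares criterion for fitting a density ratio \cite{kanamori}.

\begin{proof}
Conditioning on Analyst's randomness, we may assume that he is deterministic. Set
\[
  \Lambda:=\ln T+3J,\quad
  \nu:=\frac1{20J},\quad
  \beta:=\frac\alpha{5J},\quad
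  s:=\frac\beta\Lambda,\quad
  n:=\frac{48}{\nu s\sqrt\kappa}.
\]
Notice that $ns\ge8$ and $\beta/\nu=4\alpha$.

\emph{The strategy.}
Tester draws independent batches of observations, numbered $0,\ldots,J$, the size of each being Poisson with mean $n$. Let $S_j\phi$ be the sum of the values of $\phi$ over batch $j$, divided by $n$. To \emph{toss} a number $t$ means to toss a coin with probability of heads $1/(1+e^{-t/s})$.

Tester keeps functions $h_1,\ldots,h_J$ on $Z$, initially zero, and puts
\[
  W:=\Bigl\{z:\max_j|h_j(z)|>\nu\Bigr\},\qquad
  w_j:=\prod_{i=j+1}^J(1+h_i),\qquad
  c_j:=\frac14+5\nu j
\]
for $j=0,\ldots,J$. On receiving $q$ he does the following, first for $r=q$ and then for $r=-q$. He sets $\phi_j:=w_jr-c_jr^2$, and for $j=1,\ldots,J$ he performs \emph{check $j$}, which consists in tossing
\[
  S_j\phi_j-S_{j-1}\phi_{j-1}-2\beta .
\]
At the first heads, say in check $j$, he replaces $h_j$ by $h_j+\nu\psi$, where $\psi:=\phi_j+\nu r^2$, and ends the round with \retry. If all $2J$ tosses give tails, he performs \emph{check $0$}: he tosses $S_0(w_0q)-2\alpha$ and answers \yes\ for heads and \no\ for tails.

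Outside $W$ we have $0<w_j\le e^{1/20}$, and $c_j\in[1/4,1/2]$. Since $q$ vanishes on $W$,
\begin{equation}\label{eq:sizes}
  |\phi_j|,\ |\psi|,\ |w_0q|\le2|q|.
\end{equation}
Hence the $h_j$ no longer change at a point once it is in $W$, the set $W$ can only grow, and always $|h_j|\le3\nu\le1$. The \emph{transcript} $\tau$ is the sequence of results of all tosses. It has finitely many possible values, and it determines all queries and all $h_j$.

Put $A_{J+1}:=0$,
\[
  A_0:=\E\sum_{\yes}S_0q^2,\qquad
  A_j:=\E\sum_{\text{heads in check }j}\bigl(S_jq^2+S_{j-1}q^2+4\alpha\bigr)
  \quad(1\le j\le J).
\]
These numbers are finite, and $A_0\le M\,\E S_01=M$. We will show that they decay geometrically.

\emph{Step 1: corrections raise a potential.}
For $j\ge1$ let
\[
  \Psi_j:=S_jh_j-S_{j-1}\bigl(h_j+h_j^2/2\bigr).
\]
It starts from $0$ and changes only after heads in check $j$, when its increment is $\nu S_j\psi-\nu S_{j-1}\bigl((1+h_j)\psi+\nu\psi^2/2\bigr)$. Wherever $r\ne0$ we have $|h_j|\le\nu$, and so, by (\ref{eq:sizes}),
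\[
  (1+h_j)\psi+\frac{\nu\psi^2}2
  \le w_{j-1}r-(c_j-2\nu)r^2+2\nu r^2
  =\phi_{j-1}-\nu r^2 .
\]
If $t$ is the number tossed, the increment is therefore at least
\begin{equation}\label{eq:increment}
  \nu(t+\beta)+\nu^2\bigl(S_jq^2+S_{j-1}q^2+4\alpha\bigr).
\end{equation}
When $t+\beta=-x<0$, heads has probability at most $e^{-\Lambda}e^{-x/s}$, and $xe^{-x/s}\le s\le\nu$. Check $j$ is performed at most $2T$ times. Thus the final value of $\Psi_j$ satisfies
\begin{equation}\label{eq:lower}
  \E\Psi_j\ge\nu^2(A_j-\xi),\qquad \xi:=2Te^{-\Lambda}=2e^{-3J}.
\end{equation}

\emph{Step 2: one observation has little influence.}
Draw an additional observation $z$ from $D$. Let $Q$ be the distribution of $(\tau,z)$ when $z$ is not used, and let $Q_j$, $0\le j\le J$, be its distribution when $z$ is added to batch $j$ before the play. For bounded measurable $F$,
\begin{equation}\label{eq:mecke}
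  \E\,S_jF(\tau,\cdot)=Q_jF .
\end{equation}
(This is Mecke's formula. It follows from the symmetry of the batch and the identity $k\pi_k=n\pi_{k-1}$ for the Poisson probabilities.) Every possible transcript has positive probability whatever the batches, so $Q_j$ has a density with respect to $Q$. Write the density as $(1+v_j)^2$, with $v_j\ge-1$.

Given the earlier tosses, adding $z$ to batch $j$ affects only checks $j$ and $j+1$. By (\ref{eq:sizes}), it changes the log odds of heads by an amount $\Delta$ with $|\Delta|\le2|q(z)|/(ns)\le1$. If $\pi$ is the probability of heads with $z$ added, the Kullback--Leibler divergence of this coin from the coin without $z$ is
\[
  \pi\Delta+\ln\bigl(1-\pi+\pi e^{-\Delta}\bigr)
  \le\pi\bigl(\Delta+e^{-\Delta}-1\bigr)\le\pi\Delta^2 .
\]
Apply the chain rule for fixed batches and $z$, and then the joint convexity of the divergence. We find that $\mathrm{KL}(Q_j\|Q)$ is at most $4/(ns)^2$ times the $Q_j$-expectation of the sum of $q(z)^2$ over the heads in checks $j$ and $j+1$. The squared Hellinger distance $Qv_j^2$ does not exceed the divergence, and so (\ref{eq:mecke}) gives
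\begin{equation}\label{eq:hellinger}
  Qv_j^2\le\frac{4(A_j+A_{j+1})}{(ns)^2},\qquad j=0,\ldots,J.
\end{equation}

\emph{Step 3: the potential stays small.}
For $|h|\le1$ and real $v,v'$,
\[
  h(1+v)^2-\Bigl(h+\frac{h^2}2\Bigr)(1+v')^2\le-\frac{h^2}8+18(v^2+v'^2);
\]
to see this, use $2|hv|\le h^2/16+16v^2$, the same inequality for $v'$, and $(1+v')^2\ge1/2-v'^2$. Take for $h$ the final value of $h_j(z)$, put $v=v_j$ and $v'=v_{j-1}$, and integrate with respect to $Q$. By (\ref{eq:mecke}),
\[
  \E\Psi_j+\tfrac18\E\,Dh_j^2\le18\bigl(Qv_j^2+Qv_{j-1}^2\bigr).
\]
Let $B_j:=\E\,Dh_j^2/(8\nu^2)$ and $\rho:=72/(\nu ns)^2=\kappa/32$. Together with (\ref{eq:lower}) and (\ref{eq:hellinger}), the last inequality gives
\[
  A_j+B_j\le\rho\,(A_{j-1}+2A_j+A_{j+1})+\xi,\qquad j=1,\ldots,J.
\]
Multiply by $2^j$ and sum. The terms on the right involving $A_1,\ldots,A_J$ add up to at most $\frac92\rho\sum_{j\ge1}2^jA_j$, and $\frac92\rho\le\frac12$. Hence
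\[
  \frac12\sum_{j=1}^J2^jA_j+\sum_{j=1}^J2^jB_j\le2\rho A_0+2^{J+1}\xi .
\]
By Markov's inequality,
\begin{gather}
  \E\,D(W)\le8\sum_{j=1}^JB_j\le\frac\kappa4A_0+2^{J+3}\xi,\label{eq:withdrawn}\\
  \Pr\{\text{check $J$ ever gives heads}\}\le\frac{A_J}{4\alpha}
  \le\frac{2^{-J}M+\xi}\alpha\le M^{-6}+M\xi .\label{eq:last}
\end{gather}

\emph{Step 4: the last batch is as good as new.}
For a fixed $\phi$ with $|\phi|\le2$,
\[
  \E e^{-nS_J\phi/8}=\exp\bigl(nD(e^{-\phi/8}-1)\bigr)
  \le\exp\Bigl(-\frac n8\bigl(D\phi-D\phi^2/8\bigr)\Bigr).
\]
We have $\phi_J=r-r^2/2$ and $\phi_J^2\le4r^2$. For a fixed $r$, therefore,
\begin{equation}\label{eq:fresh}
  Dr-Dr^2\le S_J\phi_J+\beta
\end{equation}
fails with probability at most $e^{-n\beta/8}\le e^{-\Lambda}$. Consider a modified play, with the same batches and the same randomness for the coins, in which check $J$ is always declared tails. Its queries are independent of batch $J$. So (\ref{eq:fresh}) holds for all of them, with both signs, except with probability $2Te^{-\Lambda}$. The real play coincides with the modified one unless check $J$ gives heads.

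\emph{Step 5: conclusion.}
Call a toss of $t$ \emph{wrong} if it gives heads with $t<-\beta$ or tails with $t>\beta$. Each of the at most $(2J+1)T$ tosses is wrong with probability at most $e^{-\Lambda}$. A batch has more than $2n$ elements with probability at most $e^{-n/3}\le e^{-3J}$. Let $\mathcal G$ be the event that no toss is wrong, no batch has more than $2n$ elements, and (\ref{eq:fresh}) holds for all queries with both signs. By (\ref{eq:last}) and Step 4, its complement has probability at most
\[
  M^{-6}+(2M+3J+4)e^{-3J}\le M^{-4}.
\]

Suppose $\mathcal G$ holds. The number of observations is at most $2n(J+1)$, which is within the stated bound. By (\ref{eq:increment}), each heads in check $j\ge1$ raises $\Psi_j$ by at least $\nu\beta$, whereas $\Psi_j\le3\nu(S_j1+S_{j-1}1)\le12\nu$. So there are at most $12J/\beta=60J^2/\alpha$ answers \retry. In a round with answer \yes\ or \no, we have $S_j\phi_j\le S_{j-1}\phi_{j-1}+3\beta$ for all $j\ge1$ and both signs. Adding these inequalities to (\ref{eq:fresh}) we obtain
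\begin{equation}\label{eq:certificate}
  \bigl|Dq-S_0(w_0q)\bigr|+\tfrac14S_0q^2\le Dq^2+4J\beta .
\end{equation}
As check $0$ is not wrong and $4J\beta+\beta\le\alpha$, this implies (\ref{eq:answers}). Part (a) is proved.

By (\ref{eq:certificate}) on $\mathcal G$, and by the Cauchy--Schwarz inequality and $\E(S_01)^2\le2$ on its complement,
\[
  A_0\le4\,\E\sum_{\yes}(Dq^2+\alpha)+M\sqrt{2M^{-4}}.
\]
Substituting this in (\ref{eq:withdrawn}) and using $2^{J+3}\xi\le1/(2M)$ gives (b).
\end{proof}

\section{Defensive forecasting in the batch mode}\label{sec:forecasting}

Let $X$ be a measurable space of signals and $\Omega$ a finite set of at least two outcomes. A \emph{forecasting rule} is a measurable function $p:X\times\Omega\to[0,1]$ with $\sum_\omega p(x,\omega)=1$ for all $x$. It is \emph{positive} if it is bounded away from zero. A \emph{sceptic} is any map that assigns to each positive forecasting rule $p$ a measurable function $e_p:X\times\Omega\to[0,\infty)$ such that
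\begin{equation}\label{eq:fair}
  \sum_{\omega}p(x,\omega)\,e_p(x,\omega)\le1\qquad\text{for all }x.
\end{equation}
This is the supermartingale condition for one step: $e_p$ is the payoff of a bet that is not favourable according to $p$. If the observations are in fact drawn from $P$, repeating the bet makes the sceptic's capital grow at the exponential rate $P\ln e_p\in[-\infty,\infty)$.

\begin{protocol}{The batch forecasting protocol}
Sceptics $e^1,\ldots,e^K$ are announced.\\
Reality secretly chooses a probability measure $P$ on $X\times\Omega$.\\
Forecaster receives $N$ independent observations from $P$.\\
Forecaster announces a positive forecasting rule $p$.\\
Sceptic $k$ gains $P\ln e^k_p$, $k=1,\ldots,K$.
\end{protocol}

\noindent
Forecaster may toss coins while choosing $p$, but $p$ itself is an ordinary function. For a confidence parameter $\delta\in(0,1/2]$ we set, here and in \S\S\ref{sec:quadratic}--\ref{sec:general},
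\begin{equation}\label{eq:epsilon}
  \ell:=\ln\frac{N|\Omega|}\delta,\qquad
  \epsilon:=C\,\frac{\ell^7(\ln K+\ell)}N ,
\end{equation}
where $C\ge1$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
For any $K$ sceptics, Forecaster has a strategy that, for every $P$, guarantees with probability at least $1-\delta$ that
\[
  P\ln e^k_p\le\epsilon\qquad\text{for all }k\in\{1,\ldots,K\}.
\]
\end{theorem}

The plan is to improve a rule step by step, asking a Tester about each step. The steps may concentrate on a small set of points, which will then be withdrawn. On such points we discard everything learned so far and start again with a new Tester. The total improvement available on a set is at most $\ell$ times its probability. Combined with Lemma~\ref{lem:tester}(b), this will show that each Tester passes on, in expectation, at most about half of the probability that he receives.

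\begin{proof}
Let $\alpha:=C_0\ell^5(\ln K+\ell)/N$, where the absolute constant $C_0\ge1$ is chosen below, and $C\ge C_0$. If $\alpha>1$, the uniform rule will do, since for it $\ln e^k_p\le\ln|\Omega|\le\ell\le\epsilon$. Suppose $\alpha\le1$.

Let $*$ be a new symbol and $Z:=X\times(\Omega\cup\{*\})$. Let $D$ be the distribution on $Z$ of an observation from $P$ whose outcome is replaced by $*$ with probability $1/2$. Forecaster runs $I:=\lceil2\ell\rceil$ independent Testers for $D$, as in Lemma~\ref{lem:tester}, with this $\alpha$ and
\[
  M:=e^{4\ell},\qquad T:=NKI,\qquad \kappa:=1/(8\ell).
\]
Let $W_i$ be the withdrawn set of Tester $i$. We analyse the procedure as if the supply of observations were unlimited, and check later that $N$ of them suffice with high probability. (If they do not, Forecaster outputs the uniform rule.)

\emph{The state.}
Each pair $(x,\omega)\in X\times\Omega$ has a \emph{stage} in $\{1,\ldots,I+1\}$, initially $1$, and a \emph{weight} $u(x,\omega)$, initially $u_0:=1/(N|\Omega|)$. Let $Z_i$ be the set of pairs currently at stage $i$. Whenever $(x,\omega)\in Z_i$, $i\le I$, and $W_i$ contains $(x,\omega)$ or $(x,*)$, the pair is \emph{promoted}: its stage becomes $i+1$ and its weight is reset to $u_0$. This is repeated for as long as it applies. We will always have
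\begin{equation}\label{eq:invariant}
  u\ge u_0,\qquad
  \sum_{\omega:(x,\omega)\in Z_i}\bigl(u(x,\omega)-u_0\bigr)\le1
  \quad\text{for all $x$ and $i$}.
\end{equation}
In particular, for each $x$ the weights within one stage sum to at most $2$. Notice that $\ln(2/u_0)\le\ell$. The current rule is $p(x,\omega):=u(x,\omega)/\sum_{\omega'}u(x,\omega')$, which is positive.

\emph{The queries.}
Let $\theta:=1/(36(1+\ell))$. For $k\le K$ and $i\le I$ define, on $X\times\Omega$,
\[
  g:=p\,e^k_p+u_0,\qquad
  V:=\sqrt{g/u}-1,\qquad
  a:=\theta\min(V,\ell)\,\mathbf 1_{Z_i},
\]
and define the query $q=q_{i,k}$ on $Z$ by
\[
  q(x,\omega):=(a-10a^2)(x,\omega),\qquad
  q(x,*):=-\sum_{\omega}\bigl(u\,(a+10a^2)\bigr)(x,\omega).
\]
Since $|a|\le1/36$, we have $|q(x,\omega)|\le2|a(x,\omega)|$ and $|q(x,*)|\le2\sum_\omega(u|a|)(x,\omega)$. So $|q|\le1$, and $q$ vanishes on $W_i$ by the promotion rule.

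\begin{protocol}{Forecaster's strategy}
REPEAT at most $N$ times:\\
\ind Put each $q_{i,k}$ in turn to Tester $i$, until an answer differs from \no.\\
\ind If all $IK$ answers are \no, output the current $p$ and halt.\\
\ind After \yes, replace $u$ by $u':=(1+a)^2u$, with the $a$ of that query.\\
\ind After \retry, carry out the promotions.\\
END REPEAT.\\
Output the uniform rule.
\end{protocol}

\noindent
On $Z_i$ we have $\sqrt{u'}=(1-\theta)\sqrt u+\theta\min\bigl(\sqrt g,(1+\ell)\sqrt u\bigr)$, whence $u_0\le u'\le(1-\theta)u+\theta g$. By (\ref{eq:fair}), $\sum_\omega(g-u_0)\le1$. So the updates preserve (\ref{eq:invariant}), and promotions clearly preserve it too.

The state is determined by the Testers' transcripts and has finitely many possible values, so no measurability of $p\mapsto e^k_p$ is needed. From the point of view of any one Tester, the rest of the procedure is an Analyst satisfying the conditions of Lemma~\ref{lem:tester}.

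\emph{What the answers mean.}
Let $\mu$ be the product of the $X$-marginal of $P$ and the counting measure on $\Omega$. Put
\[
  \Lin:=Pa-\mu(ua),\qquad \Quad:=Pa^2+\mu(ua^2).
\]
Then $Dq=(\Lin-10\Quad)/2$. By the Cauchy--Schwarz inequality, $q(x,*)^2\le8\sum_\omega(ua^2)(x,\omega)$, and so $Dq^2\le4\Quad$. Therefore (\ref{eq:answers}) implies
\begin{equation}\label{eq:meaning}
  \yes\ \Longrightarrow\ \Lin-2\Quad\ge2\alpha,
  \qquad
  \no\ \Longrightarrow\ \Lin-18\Quad\le6\alpha .
\end{equation}

\emph{The stages shrink.}
Define the \emph{gain} of an update as $P\ln(u'/u)-\mu(u'-u)$. Let $Y_i$ be the set of pairs whose final stage is at least $i$. Each pair in $Y_i$ enters stage $i$ once, with weight $u_0$, and its last weight at that stage is in $[u_0,2]$. The gains of the updates approved by Tester $i$ thus telescope, and their sum is at most $\ell P(Y_i)$.

Since $\ln(1+a)\ge a-a^2$, each gain is at least $2\Lin-2\Quad$. On the event of Lemma~\ref{lem:tester}(a) for Tester $i$, it is therefore at least $2\Quad+4\alpha\ge(Dq^2+\alpha)/2$. On that event Tester $i$ says \yes\ at most $\ell/(4\alpha)$ times, and
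\[
  \sum_{\yes}(Dq^2+\alpha)\le2\ell P(Y_i),
\]
where the sum is over his answers. Off that event the sum is at most $2N$. The promotion rule gives $P(Y_{i+1})\le2D(W_i)$. Hence, by Lemma~\ref{lem:tester}(b),
\[
  \E P(Y_{i+1})\le2\kappa\Bigl(2\ell\,\E P(Y_i)+\frac{2N}M\Bigr)+\frac2M
  \le\frac12\E P(Y_i)+\frac{3N}M .
\]
As $2^{-I}\le e^{-\ell}\le\delta/(2N)$ and $M\ge128N^4/\delta$, we obtain
\[
  \E P(Y_{I+1})\le2^{-I}+6N/M\le\delta/N .
\]
Also $I/M\le\delta/2$. So, with probability at least $1-\delta$, the events of Lemma~\ref{lem:tester}(a) hold for all Testers and $P(Y_{I+1})\le2/N$. Assume this from now on.

We have $I,J=O(\ell)$ and $\ln T=\ln K+O(\ell)$. Altogether the Testers draw $O\bigl(\ell^{9/2}(\ln K+\ell)/\alpha\bigr)$ observations and give $O(\ell^3/\alpha)$ answers other than \no. Choose $C_0$ so that both numbers are less than $N$. Then the sample suffices, and the strategy halts after a pass in which all answers are \no.

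\emph{No sceptic beats the final rule.}
Fix $k$, consider the final state, and let $V':=\min(V,\ell)$. Since $u_0\le g\le2$, we have $V>-1$ and $\ln(1+V)\le\ell/2$. It follows that
\[
  \ln(1+V)\le V'-\frac{V'^2}{2(1+\ell)}.
\]
Indeed, for $V\le\ell$ this follows from $V-\ln(1+V)=\int_0^Vt(1+t)^{-1}dt$, and for $V>\ell$ the right-hand side is at least $\ell/2$. Also $g-u=u(2V+V^2)\ge u(2V'+V'^2)$. For $i\le I$ we have $V'=a/\theta$ on $Z_i$, and so (\ref{eq:meaning}) gives
\begin{align*}
  P\Bigl(\mathbf 1_{Z_i}\ln\frac gu\Bigr)-\mu\bigl(\mathbf 1_{Z_i}(g-u)\bigr)
  &\le\frac{2\Lin}\theta-\frac{\Quad}{\theta^2(1+\ell)}\\
  &=\frac2\theta(\Lin-18\Quad)\le\frac{12\alpha}\theta .
\end{align*}
For $i=I+1$ the left-hand side is at most $\ell P(Y_{I+1})\le2\ell/N$, because $u=u_0\le g$ on $Z_{I+1}$.

Finally, let $U(x):=\sum_\omega u(x,\omega)$. Then $e^k_p\le g/p=Ug/u$, $\ln U\le U-1$, and $\mu g\le1+1/N$. Therefore
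\[
  P\ln e^k_p\le P\ln\frac gu-\mu(g-u)+\frac1N
  \le\frac{12I\alpha}\theta+\frac{2\ell+1}N=O(\ell^2\alpha),
\]
which is at most $\epsilon$ for a suitable $C$.
\end{proof}

I have not tried to minimize the power of $\ell$ in (\ref{eq:epsilon}), and I do not know whether the logarithmic factors can be removed for a fixed $\Omega$. The strategy shows each sceptic at most $N$ rules; no further claim is made about its computational cost.

\section{Learning against arbitrary second-guessers: quadratic loss function}\label{sec:quadratic}

In this section a \emph{prediction rule} is a measurable function $f:X\to[0,1]$. The observations $(x,y)$ lie in $X\times[0,1]$, and the risk is $R(f):=\int(f(x)-y)^2\,dP$. In (\ref{eq:epsilon}) we take $|\Omega|=2$.

\begin{protocol}{Learning with second-guessing experts}
Expert $k$ announces a map $\Phi_k$ from prediction rules to prediction rules, $k=1,\ldots,K$.\\
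Reality secretly chooses a probability measure $P$.\\
Learner receives $N$ independent observations from $P$.\\
Learner announces a prediction rule $f$.\\
Learner loses $R(f)$, and Expert $k$ loses $R(\Phi_k(f))$.
\end{protocol}

\noindent
Experts are turned into sceptics by the following consequence of Hoeffding's inequality, which is the one-step form of Lemma 2 in \cite{vovk2007}.

\begin{lemma}[Vovk]\label{lem:quadratic}
For all $p,g\in[0,1]$,
\[
  p\,e^{2((p-1)^2-(g-1)^2)}+(1-p)\,e^{2(p^2-g^2)}\le1 .
\]
\end{lemma}

\begin{theorem}\label{thm:quadratic}
Under quadratic loss, Learner has a strategy that, for every $P$, guarantees with probability at least $1-\delta$ that
\[
  R(f)\le R(\Phi_k(f))+\frac\epsilon2\qquad\text{for all }k\in\{1,\ldots,K\}.
\]
\end{theorem}

\begin{proof}
Replace each outcome $y$ by a random $\omega\in\{0,1\}$ with mean $y$. This adds the same constant to the risk of every rule. For a forecasting rule $p$ put $f:=p(\cdot,1)$ and
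\[
  e^k_p(x,\omega):=\exp\Bigl(2\bigl((f(x)-\omega)^2-(\Phi_k(f)(x)-\omega)^2\bigr)\Bigr).
\]
By Lemma~\ref{lem:quadratic} these are sceptics, and $P\ln e^k_p=2\bigl(R(f)-R(\Phi_k(f))\bigr)$. Apply Theorem~\ref{thm:main}.
\end{proof}

The order $(\ln K)/N$ is necessary already for constant experts, by a standard argument (cf.\ \cite{audibert}). Let $d:=\lfloor\log_2K\rfloor\le N$. Give each of $d$ signals probability $1/(2N)$ and a fixed outcome chosen by a fair coin, and put the remaining probability on one more signal with outcome $0$. Let the experts include all $2^d$ possible assignments, so that one of them has risk $0$. Each of the $d$ signals is absent from the sample with probability at least $1/2$, and so Learner's expected risk is at least $d/(16N)$.

The next statement is the strengthening of \cite{noarov}, Theorem 8.2, mentioned in \S\ref{sec:introduction}.

\begin{corollary}\label{cor:tests}
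For $k=1,\ldots,K$, let a measurable function $a_{k,f}:X\to[-1,1]$ be assigned to each prediction rule $f$ in an arbitrary way. Learner can guarantee, with probability at least $1-\delta$, that for all $k$
\[
  \Bigl|\int a_{k,f}(x)\,(y-f(x))\,dP\Bigr|\le2\sqrt{\epsilon\,Pa_{k,f}^2}+\epsilon .
\]
\end{corollary}

\begin{proof}
Use the experts $f\mapsto f\pm ta_{k,f}$, clipped to $[0,1]$, where $t=2^{-j}$ and $j=0,\ldots,\lceil\log_2N\rceil$. There are at most $4NK\le Ke^\ell$ of them, so Theorem~\ref{thm:quadratic} bounds their advantage by $\epsilon$. Write $c$ for the integral and $v$ for $Pa_{k,f}^2$. Clipping does not increase the risk, and hence $2t|c|-t^2v\le\epsilon$. If $v\le\epsilon$, take $t=1$. Otherwise take the $t$ for which $t\le\sqrt{\epsilon/v}<2t$; it is available because $\epsilon\ge1/N$.
\end{proof}

\section{Learning against arbitrary second-guessers: log loss function}\label{sec:log}

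Now the prediction rules are the forecasting rules of \S\ref{sec:forecasting}, and $R(p):=-P\ln p$. The protocol is otherwise unchanged.

\begin{theorem}\label{thm:log}
Under log loss, Learner has a strategy that outputs a positive rule $p$ and, for every $P$, guarantees with probability at least $1-\delta$ that
\[
  R(p)\le R(\Phi_k(p))+\epsilon\qquad\text{for all }k\in\{1,\ldots,K\}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to the sceptics $e^k_p:=\Phi_k(p)/p$.
\end{proof}

The bound depends on $|\Omega|$, through $\ell$. For two constant experts there is no such dependence: it is enough to choose by maximum likelihood between their mixtures with weights $w$ and $1-w$, for a small $w$, since the ratio of these mixtures is bounded. Second-guessers are different, even when there are no signals.

\begin{theorem}\label{thm:lower}
Let $X$ consist of one point. For every $N$ there are a set $\Omega$ of size $3^{6\cdot4^N}$ and two experts, who always reply with positive rules, having the following property. For every randomized strategy for Learner there is a $P$ under which, with probability at least $0.95$,
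\[
  R(p)\ge\min_{k=1,2}R(\Phi_k(p))+0.01 .
\]
\end{theorem}

\begin{proof}
Let $d:=6\cdot4^N$ and $\Omega:=\{0,1,?\}^d$. For $t\in\{0,1\}^d$, let $P_t$ be the distribution of the string obtained from $t$ by replacing each bit independently by ``?'' with probability $1/4$. For $c\in\{0,1\}^{d+1}$ define $\phi_c:\Omega\to\{0,1\}$ as follows: $\phi_c(\omega):=c_j$ for the first $j\le d$ with $\omega_j=1-c_j$, and $\phi_c(\omega):=c_{d+1}$ if there is no such $j$.

Order the strings $c$ lexicographically. The first position where $c_1\ldots c_d$ differs from $t$, if there is one, is visible with probability $3/4$. Hence
\[
  P_t\phi_c\le1/4\ \text{ if }c\preceq t0,\qquad
  P_t\phi_c\ge3/4\ \text{ if }c\succeq t1 .
\]
Moreover, $\phi_{0\ldots0}\equiv0$ and $\phi_{1\ldots1}\equiv1$.

For a distribution $p$ on $\Omega$, write $m_c$ for the mean of $\phi_c$ under $p$. Let $c^+$ be the first string with $m_c>1/2$, and let $c^-$ be its predecessor. Put $b_1:=\phi_{c^-}-m_{c^-}$, $b_2:=m_{c^+}-\phi_{c^+}$, and
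\[
  \Phi_k(p):=0.999\,(1+b_k/8)\,p+0.001/|\Omega|,\qquad k=1,2 .
\]
These are positive distributions. If $c^+\ne t1$, then either $c^-\succeq t1$ or $c^+\preceq t0$, so that $P_tb_k\ge1/4$ for some $k$. For this $k$,
\[
  P_t\ln\bigl(0.999\,(1+b_k/8)\bigr)\ge\ln0.999+\frac1{32}-\frac1{64}>0.01,
\]
and the inequality of the theorem holds.

Choose $t$ uniformly at random. Given the sample, the bits of $t$ erased in all $N$ observations are still uniformly distributed. So the probability that $c^+=t1$ is at most $(1-4^{-N}/2)^d\le e^{-3}<0.05$. This bound therefore holds for some fixed $t$.
\end{proof}

Thus the sample size has to grow at least as $\ln\ln|\Omega|$, while a power of $\ln|\Omega|$ suffices. The two experts in this proof are discontinuous. Whether continuous experts can have the same effect is left open.

\section{Learning against arbitrary second-guessers: perfectly mixable loss functions}\label{sec:general}

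Consider a game $(\Omega,\Gamma,\lambda)$ with finite $\Omega$, a measurable decision space $\Gamma$, and a measurable loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$. The game is \emph{$\eta$-mixable}, $\eta>0$, if for all $\gamma_0,\gamma_1\in\Gamma$ and $t\in(0,1)$ there is $\gamma_t\in\Gamma$ with
\begin{equation}\label{eq:mixable}
  e^{-\eta\lambda(\omega,\gamma_t)}\ge(1-t)e^{-\eta\lambda(\omega,\gamma_0)}+t\,e^{-\eta\lambda(\omega,\gamma_1)}
  \qquad\text{for all }\omega .
\end{equation}
It is \emph{perfectly mixable} if it is $\eta$-mixable for some $\eta$.

We assume that Bayes decisions can be chosen measurably. This means that there is a measurable map $\sigma$ from the strictly positive probability vectors $\pi$ on $\Omega$ to $\Gamma$ such that $\sigma(\pi)$ minimizes $\sum_\omega\pi(\omega)\lambda(\omega,\gamma)$ over $\gamma$, the minimum being finite. For proper scoring rules that are finite on such vectors, including the standard games of \cite{vovk2007}, one can take the identity. Prediction rules are now measurable maps $f:X\to\Gamma$, and $R(f):=\int\lambda(\omega,f(x))\,dP$.

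The following fact is known (see \cite{vovk2007}, Lemma 4, for two outcomes, and \cite{chernov2010}); the proof is included for completeness.

\begin{lemma}\label{lem:general}
In an $\eta$-mixable game, for every strictly positive $\pi$ and every $\gamma\in\Gamma$,
\[
  \sum_\omega\pi(\omega)\,e^{\eta(\lambda(\omega,\sigma(\pi))-\lambda(\omega,\gamma))}\le1 .
\]
\end{lemma}

\begin{proof}
Denote the exponential by $r(\omega)$; it is finite. Apply (\ref{eq:mixable}) to $\gamma_0=\sigma(\pi)$ and $\gamma_1=\gamma$. Since $\sigma(\pi)$ is a minimizer,
\[
  \sum_\omega\pi(\omega)\ln\bigl(1+t(r(\omega)-1)\bigr)
  \le\eta\sum_\omega\pi(\omega)\bigl(\lambda(\omega,\gamma_0)-\lambda(\omega,\gamma_t)\bigr)\le0 .
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\begin{theorem}\label{thm:general}
In an $\eta$-mixable game, Learner has a strategy that outputs a rule $f$ of finite risk and, for every $P$, guarantees with probability at least $1-\delta$ that
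\[
  R(f)\le R(\Phi_k(f))+\frac\epsilon\eta\qquad\text{for all }k\in\{1,\ldots,K\}.
\]
\end{theorem}

\begin{proof}
For a positive forecasting rule $p$ put $f(x):=\sigma(p(x,\cdot))$. Comparison with the Bayes decision for the uniform vector shows that $p(x,\omega)\lambda(\omega,f(x))$ is bounded. Hence so is $\lambda(\omega,f(x))$, and $R(f)<\infty$. By Lemma~\ref{lem:general},
\[
  e^k_p(x,\omega):=\exp\Bigl(\eta\bigl(\lambda(\omega,f(x))-\lambda(\omega,\Phi_k(f)(x))\bigr)\Bigr)
\]
defines a sceptic, and $P\ln e^k_p=\eta\bigl(R(f)-R(\Phi_k(f))\bigr)$. Apply Theorem~\ref{thm:main}.
\end{proof}

The sceptics in this proof need not come from the same game. As in the on-line setting of \cite{chernov2009}, each expert may bring a perfectly mixable loss function of its own, and one forecasting rule then serves for all of them.

\appendix
\section*{Appendix: Bounded loss functions}

Without mixability, the optimal order against $K$ constant experts can be as large as $\sqrt{(\ln K)/N}$; binary classification is an example (see, e.g., \cite{audibert}). At this slower rate second-guessing costs only a constant factor, whatever the outcome space. The proof applies the exponential mechanism \cite{mcsherry} to the tree of all iterated replies of the experts, and then uses the standard passage from stability to generalization (see, e.g., \cite{bassily}).

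Let $Z$ be a measurable space, $F$ a non-empty set of rules, and $\lambda:Z\times F\to[0,1]$ a function measurable in its first argument. Put $R(f):=P\lambda(\cdot,f)$.

\begin{theorem}\label{thm:bounded}
Let $\Phi_1,\ldots,\Phi_K:F\to F$ be arbitrary, and let $\Phi_0$ be the identity. From $N$ observations, Learner can choose $f$ so that, for every $P$,
\[
  \E\max_{k=0,\ldots,K}\bigl(R(f)-R(\Phi_k(f))\bigr)\le4\sqrt{\frac{\ln(2K+1)}N}.
\]
\end{theorem}

\begin{proof}
Let $t:=\frac12\sqrt{\ln(2K+1)/N}$; we may assume $t\le1/2$. Index rules by finite words $v$ over $\{1,\ldots,K\}$: the rule for the empty word is arbitrary, and $f_{vk}:=\Phi_k(f_v)$. Given the sample $z_1,\ldots,z_N$, Learner outputs $f_v$ with probability
\[
  \rho(v)\propto(2K)^{-|v|}\exp\Bigl(-t\sum_{n=1}^N\lambda(z_n,f_v)\Bigr);
\]
these weights are summable. Let $k(v)\in\{0,\ldots,K\}$ minimize $R(\Phi_k(f_v))$, and put $d_v(z):=\lambda(z,f_v)-\lambda(z,\Phi_{k(v)}(f_v))$. We have to bound $\E\,Pd_v$.

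The product $\rho(v)\exp\bigl(t\sum_nd_v(z_n)\bigr)$ equals $\rho(v)$ if $k(v)=0$, and $2K\rho(vk(v))$ otherwise. The words $vk(v)$ are distinct, so the sum of these products over $v$ is at most $2K+1$. By Jensen's inequality,
\[
  \E\,\frac1N\sum_{n=1}^Nd_v(z_n)\le\frac{\ln(2K+1)}{tN}=4t .
\]
Replacing $z_n$ by an independent copy multiplies each $\rho(v)$ by a factor between $e^{-2t}$ and $e^{2t}$, and it makes $v$ independent of $z_n$. Since $|d_v|\le1$,
\[
  \E\,Pd_v\le\E\,d_v(z_n)+e^{2t}-1\le\E\,d_v(z_n)+4t .
\]
Averaging over $n$ gives $\E\,Pd_v\le8t$.
\end{proof}

\end{document}
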